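\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfone}{\mathbf{1}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Rental harmony with lazy and hungry roommates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Azrieli and Shmaya proved that rooms with given capacities can be priced and assigned without envy if all agents like free rooms, and also if no agent does. We ask what happens when $\ell$ agents are of the first kind and the rest are of the second. For closed preferences that may depend on all the prices, an envy-free allocation is guaranteed if and only if some set of rooms has capacity $\ell$, or the sum of $(-1)^{|T|}$ over the sets of rooms $T$ of capacity less than $\ell$ is nonzero. In the remaining cases we determine the worst-case number of envious agents. For utilities proportional to prices the exact condition is weaker: it must be possible to keep the two kinds apart in every room except a smallest one. For general monotone utilities over room-price pairs, the first condition is again exact in all sufficiently large replicas of the market.
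\end{abstract}

\maketitle

\section{Introduction}
In the rental harmony problem a fixed rent is to be split among the rooms of a house so that every agent can be placed in a room she likes best. Azrieli and Shmaya \cite{azr-14}, extending results of Stromquist \cite{str-80} and Su \cite{su-99}, showed that this can be done for rooms of arbitrary capacities and for preferences that depend on the whole price vector. They proved it under either of two opposite assumptions. One is that all agents are \emph{lazy}, meaning that they like every room whose price is zero. The other is that all agents are \emph{hungry}, meaning that they never like such a room. The second assumption suits cake cutting, where the `price' of a piece is its size.

Both attitudes can be present at once. Suppose that a fixed number of working hours is to be split among teams of given sizes, and that some employees want more hours while others want fewer. Or suppose that some tenants regard a high price as a mark of quality or status. The reduction in \cite{azr-14} from hungry agents to lazy ones is of no help here, because it transforms the prices of all agents together. So we ask: for which capacities, and which numbers of lazy and hungry agents, is harmony guaranteed?

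The question is only interesting when there are roommates. If all rooms are singles, one gives the lazy agents free rooms and lets the hungry agents divide the rent. With larger rooms the two kinds may have to live together, and the answer turns out to depend on the arithmetic of the capacities. Take a house with capacities $(2,2,2,4)$ and ten agents, $\ell$ of whom are lazy. We will see that harmony is guaranteed for every $\ell$ except $\ell=5$.

The closest earlier work, apart from \cite{azr-14}, is that of Segal-Halevi and Suksompong \cite{seg-21,seg-23}. They treat the two pure cases in the language of cake cutting for groups. They also show, by an example with five agents and groups of sizes four and one, that harmony can fail for a mixed population \cite[Section 5]{seg-23}, but they do not determine when it is guaranteed. Segal-Halevi \cite{seg-22} weakens the assumption on free rooms, while still requiring all agents to be deterred by high prices. Meunier and Zerbib \cite{meu-19} and Avvakumov and Karasev \cite{avv-21} allow much more varied attitudes toward empty pieces, with one agent per piece. There the issue is whether the number of agents is a prime power, which plays no role below.

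We obtain three main results. The first is a complete answer in the model of \cite{azr-14}. Harmony is guaranteed exactly when some set of rooms has capacity $\ell$, or when a signed count $\chi$ of the sets of rooms of capacity less than $\ell$ is nonzero. Otherwise, the worst-case number of envious agents is the distance from $\ell$ to the nearest capacity of a set of rooms. In particular, if the capacities differ by at most one then every mixture of agents can be accommodated. It is a known principle that a nonzero degree on the boundary of the price simplex yields an envy-free allocation; see Musin \cite{mus-17}. Our work consists of showing that the degree is $\pm\chi$, and of constructing preferences with no envy-free allocation whenever it vanishes.

Second, we answer the question for linear utilities, and the answer is different. Harmony is guaranteed exactly when the agents can be housed so that the two kinds meet at most in one smallest room. This condition holds in the example above with $\ell=5$, so linear utilities always admit a solution there although the degree is zero. The proof locates a saddle point of a potential function.

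Third, we consider monotone utilities over room-price pairs, the kind of preferences studied by Svensson \cite{sve-83} and Alkan, Demange and Gale \cite{alk-91}. These lie between the other two classes. If agents of the same kind are identical, the condition for linear utilities is still the right one. If they may differ, then in all sufficiently large replicas of a market the condition for general preferences is the right one. We leave open the case of non-identical agents without replication.

Section \ref{sec-main} contains the result for general preferences, and Section \ref{sec-variations} treats the two smaller classes. Section \ref{sec-comments} has some further remarks. The standard tools we use are stated in the appendices.

\section{Theorem and proof}\label{sec-main}
There is a set $N$ of $n$ agents and a set $R$ of $m\ge2$ rooms. For $x\in\RR^R$ and $T\subseteq R$ write $x(T)=\sum_{r\in T}x_r$. Room $r$ has a positive integer capacity $c_r$, and $c(R)=n$. Let $\Delta(T)$ be the set of non-negative vectors in $\RR^R$ that sum to one and vanish outside $T$. Price vectors are the points of $\Delta=\Delta(R)$, and $O(p)=\{r:p_r=0\}$ is the set of free rooms at $p$.

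At prices $p$ agent $i$ likes the rooms in a nonempty set $L_i(p)\subseteq R$, and $\{p: r\in L_i(p)\}$ is closed for every $r$. The agent is \emph{lazy} if $O(p)\subseteq L_i(p)$ for all $p$, and \emph{hungry} if $O(p)\cap L_i(p)=\emptyset$ for all $p$. These are assumptions (A2) and (A2$^*$) of \cite{azr-14}. A \emph{profile} consists of $\ell$ lazy agents and $h=n-\ell$ hungry agents.

An \emph{allocation} is a price vector $p$ together with a map $f:N\to R$ that sends exactly $c_r$ agents to each room $r$. Agent $i$ is \emph{envious} if $f(i)\notin L_i(p)$, and the allocation is \emph{envy-free} if nobody is envious. An envy-free allocation exists if $\ell=n$ \cite[Theorem 1]{azr-14} and if $\ell=0$ \cite[Proposition 1]{azr-14}. Define
\[
\delta=\min_{T\subseteq R}|c(T)-\ell|,\qquad\qquad
\chi=\sum_{T\subseteq R:\ c(T)<\ell}(-1)^{|T|},
\]
where $T$ may be empty. Passing to complements shows that also $\delta=\min_T|c(T)-h|$.

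\begin{theorem}\label{thm-general}
If $\delta=0$ or $\chi\ne0$, then every profile has an envy-free allocation. If $\delta>0$ and $\chi=0$, then every profile has an allocation with at most $\delta$ envious agents, and there is a profile in which every allocation has at least $\delta$ envious agents. In this profile agents of the same kind have the same preferences.
\end{theorem}

\begin{proof}
We begin with the upper bound, which also settles the case $\delta=0$.

\begin{claim}\label{claim-upper}
Every profile has an allocation with at most $\delta$ envious agents.
\end{claim}
\begin{proof}
Choose $T$ with $|c(T)-\ell|=\delta$. Give $\delta$ of the agents arbitrary preferences of the opposite kind, so that exactly $c(T)$ agents are lazy. It suffices to find an envy-free allocation for the new preferences. If $T=R$ then all agents are lazy and we are done. Otherwise, make the rooms in $T$ free, fill them with the lazy agents, and apply the result for hungry agents to the remaining rooms with prices in $\Delta(R\setminus T)$.
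\end{proof}

For the rest of the proof assume that $\delta>0$. Fix a room $r_0$ of smallest capacity. Call a set $S\subseteq R\setminus\{r_0\}$ \emph{pivotal} if
\begin{equation}\label{eq-pivotal}
c(S)\le\ell\le c(S)+c_{r_0},
\end{equation}
and write $S'=R\setminus(S\cup\{r_0\})$. Since $\delta>0$, a pivotal set satisfies $c(S)<\ell$ and $c(S')<h$.

Let $a_{r_0}=2$ and $a_r=1$ for $r\ne r_0$. In the \emph{reference profile} every lazy agent likes the rooms in $A(p)=\argmin_r p_r$, and every hungry agent likes the rooms in $B(p)=\argmax_r a_rp_r$.

\begin{claim}\label{claim-reference}
The envy-free price vectors of the reference profile are the vectors $p^S$ with $S$ pivotal, where $p^S$ is proportional to the vector that equals $1$ on $S\cup\{r_0\}$ and $2$ on $S'$. If there is no pivotal set, then every allocation has at least $\delta$ envious agents.
\end{claim}
\begin{proof}
Fix $p$ and let $S=A(p)\setminus\{r_0\}$. A room $r\in S\cap B(p)$ would satisfy $2p_{r_0}\le p_r\le p_{r_0}$ and $p_r>0$, which is impossible. So hungry agents like no room in $S$, and lazy agents like no room in $S'$. Any allocation at $p$ therefore has at least $c(S)-\ell$ envious hungry agents and at least $\ell-c(S\cup\{r_0\})$ envious lazy agents. If $S$ is not pivotal, one of these numbers is positive and hence at least $\delta$.

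Suppose that $p$ is envy-free, so that $S$ is pivotal. Then $r_0\in A(p)$ because $c(S)<\ell$, and $r_0\in B(p)$ because $c(S')<h$. Also $S'\subseteq B(p)$, since these rooms are occupied. Hence $p=p^S$. Conversely, at $p^S$ we can fill $S$ with lazy agents, fill $S'$ with hungry agents, and put everyone else in $r_0$.
\end{proof}

The \emph{excess demand} of a profile is
\[Z(p)=\sum_{i\in N}\Delta(L_i(p))-c.\]
It is a field in the sense of Appendix \ref{sec-degree}, and by Appendix \ref{sec-marriage} its zeros are the envy-free price vectors. Call a field $Z$ on $\partial\Delta$ \emph{standard} if
\[z(O(p))=\ell-c(O(p))\qquad\text{for all $p\in\partial\Delta$ and $z\in Z(p)$}.\]
A standard field has no zeros, because $\delta>0$.

\begin{claim}\label{claim-degree}
Every standard field $Z$ has $\deg(Z,\Delta)=\pm\chi$.
\end{claim}
\begin{proof}
Convex combinations of standard fields are standard, so by (D1) all standard fields have the same degree. We compute it for the excess demand $Z$ of the reference profile, which is standard on $\partial\Delta$.

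Fix a pivotal $S$. For $p$ near $p^S$ put $d_r=\log(p_r/p_{r_0})$ for $r\in S\cup\{r_0\}$, and $d_r=\log(p_r/p_{r_0})-\log 2$ for $r\in S'$. Then $A(p)$ is the set of minimizers of $d$ on $S\cup\{r_0\}$, and $B(p)$ is the set of maximizers of $d$ on $S'\cup\{r_0\}$. As $d_{r_0}=0$, every $z\in Z(p)$ satisfies
\[
\sum_{r\in S}z_rd_r=\ell\min_{S\cup\{r_0\}}d-\sum_{r\in S}c_rd_r\le0,\qquad
\sum_{r\in S'}z_rd_r=h\max_{S'\cup\{r_0\}}d-\sum_{r\in S'}c_rd_r\ge0.
\]
Since $c(S)<\ell$ and $c(S')<h$, equality holds in both only if $d=0$, that is, only if $p=p^S$.

Let $g(p)$ be the vector with sum zero that equals $-d$ on $S$ and $d$ on $S'$. We have shown that $\sum_{r\ne r_0}z_rg_r(p)>0$ for $p\ne p^S$. By (D1), $Z$ and $g$ have the same degree on a small ball around $p^S$. The map $p\mapsto(\log(p_r/p_{r_0}))_{r\ne r_0}$ is a diffeomorphism on $\intr\Delta$, so by (D3) this degree is $\sigma(-1)^{|S|}$, with a sign $\sigma$ that does not depend on $S$. By Claim \ref{claim-reference} and (D2),
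\[\deg(Z,\Delta)=\sigma\sum_{S\text{ pivotal}}(-1)^{|S|}=\sigma\chi.\]
For the last equality, pair each $S\subseteq R\setminus\{r_0\}$ with $S\cup\{r_0\}$ in the definition of $\chi$.
\end{proof}

Suppose that a profile has no envy-free allocation. Its excess demand $Z$ then has degree zero by (D2). For $p\in\partial\Delta$ the convex set $Z(p)$ contains
\[\ell\,\Delta(O(p))+\sum_{i\text{ hungry}}\Delta(L_i(p))-c.\]
This defines a standard field, which has the same degree as $Z$ by (D1). Hence $\chi=0$, and the first assertion of the theorem is proved. We turn to the converse.

\begin{claim}\label{claim-converse}
If $\chi=0$, then there is a profile with no envy-free allocation in which agents of the same kind have the same preferences.
\end{claim}
\begin{proof}
On the polytope $Q=\Delta\times\Delta$ define $\Phi(x,y)=\ell x+hy-c$. Let $C\subseteq Q$ be the convex set on which $\Phi$ vanishes, and let $X$ be the union of the faces of $Q$ that miss $C$.

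We first show that $Q\setminus C$ retracts onto $X$. If a face $\Delta(A)\times\Delta(B)$ meets $C$, then $A\cup B=R$ and $c(A\setminus B)\le\ell\le c(A)$. Both inequalities are strict because $\delta>0$, so $\ell=c(A\setminus B)+\lambda c(A\cap B)$ with $0<\lambda<1$. Let $\ell x$ equal $c$ on $A\setminus B$, $\lambda c$ on $A\cap B$ and $0$ elsewhere, and let $hy=c-\ell x$. Then $(x,y)$ lies in $C$ and in the relative interior of the face. Project the face radially from this point onto its boundary. By convexity of $C$, points outside $C$ are sent to points outside $C$. Doing this for all the faces that meet $C$, in order of decreasing dimension, gives the retraction.

For $p\in\partial\Delta$ let $x(p),y(p)\in\Delta$ be proportional to the vectors with coordinates $(1/m-p_r)^+$ and $(p_r-1/m)^+$ respectively, and let $\psi(p)=(x(p),y(p))$. With $T=\{r:p_r<1/m\}$, the face $\Delta(T)\times\Delta(R\setminus T)$ misses $C$, since $c(T)\ne\ell$. This face contains $\psi(p)$, so $\psi(p)\in X$. It also contains $\Delta(O(p))\times\Delta(\argmax_r p_r)$, whose image under $\Phi$ defines a standard field. By (D1) and Claim \ref{claim-degree}, $\Phi\circ\psi$ has degree zero.

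By (D4), $\Phi\circ\psi$ extends to a continuous function $g$ on $\Delta$ without zeros. The convex body $n\Delta-c$ contains the values of $\Phi$ and has $0$ in its interior. After retracting radially onto it, we may assume that it contains the values of $g$. Then $\tilde\psi=\big((c+g)/n,(c+g)/n\big)$ maps $\Delta$ to $Q\setminus C$. For $p\in\partial\Delta$, the function $\Phi$ has the constant value $g(p)\ne0$ on the segment from $\tilde\psi(p)$ to $\psi(p)$. Using $\tilde\psi$ on a smaller copy of $\Delta$, and these segments on the collar around it, we extend $\psi$ to a continuous map $\Delta\to Q\setminus C$. Composing with the retraction gives a continuous extension $p\mapsto(x(p),y(p))$ with values in $X$.

Let the lazy agents like the rooms in $\argmax_r x_r(p)$, and the hungry agents those in $\argmax_r y_r(p)$. These preferences are closed. On $\partial\Delta$ the two sets are $O(p)$ and $\argmax_r p_r$, so the agents are indeed lazy and hungry. At every $p$ the two sets span a face of $Q$ inside the smallest face containing $(x(p),y(p))$. That face misses $C$, so $0\notin Z(p)$.
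\end{proof}

It remains to find a profile with $\delta$ envious agents when $\chi=0$. If there is no pivotal set, use the reference profile. If there is one, then $\delta\le c_{r_0}$, and we use the profile of Claim \ref{claim-converse}. By Appendix \ref{sec-marriage}, at any prices there is a set $T$ such that the number $j$ of agents who like some room in $T$ is less than $c(T)$. At least $c(T)-j$ occupants of $T$ are envious. Since agents of the same kind are identical, $j$ is $0$, $\ell$ or $h$, and in each case $c(T)-j\ge\delta$.
\end{proof}

For capacities $(2,2,2,4)$ we have $\delta=0$ when $\ell$ is even, and $\chi=1,-2,0,2,-1$ for $\ell=1,3,5,7,9$. This is the example of the introduction. Here are two general cases.

\begin{corollary}
(a) If any two capacities differ by at most one, then every profile has an envy-free allocation, whatever the value of $\ell$.

(b) If $m$ is even and $\ell=h$, then every profile has an envy-free allocation if and only if the rooms can be split into two sets of equal capacity.
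\end{corollary}
\begin{proof}
In both parts we may assume $\delta>0$. In (a), the capacities of the sets of $j$ rooms form an interval of integers whose endpoints increase with $j$, and none of these intervals contains $\ell$. So there is $j$ with $0\le j<m$ such that $c(T)<\ell$ exactly when $|T|\le j$. Then $\chi=(-1)^j\binom{m-1}{j}\ne0$. In (b), complementation exchanges the sets of capacity below $\ell$ with those of capacity above $\ell$, and preserves the parity of $|T|$. Hence $2\chi=\sum_{T\subseteq R}(-1)^{|T|}=0$.
\end{proof}

\section{Variations of the problem}\label{sec-variations}
Call a profile \emph{monotone} if $L_i(p)=\argmax_r u_{ir}(p_r)$ for every agent $i$, where the functions $u_{ir}:[0,1]\to\RR$ are continuous, vanish at $0$, and are strictly decreasing for lazy agents and strictly increasing for hungry agents. In this section we ask how much of the negative part of Theorem \ref{thm-general} survives for such profiles.

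\subsection{Linear utilities}
A profile is \emph{linear} if there are numbers $a_{ir}>0$ such that $u_{ir}(t)=-a_{ir}t$ for lazy agents and $u_{ir}(t)=a_{ir}t$ for hungry agents. In the example of working hours, $a_{ir}$ is the cost or the benefit to $i$ of an hour in team $r$.

We use \eqref{eq-pivotal} as the definition of a pivotal set also when $\delta=0$. A pivotal set exists exactly when the agents can be housed so that no room other than $r_0$ contains both kinds. In particular, one exists if $\delta=0$.

\begin{theorem}\label{thm-linear}
If there is a pivotal set, then every linear profile has an envy-free allocation. Otherwise there is a linear profile in which every allocation has at least $\delta>0$ envious agents.
\end{theorem}

\begin{proof}
The reference profile is linear, so the second assertion follows from Claim \ref{claim-reference}. For the first, we may assume by Claim \ref{claim-upper} that $\delta>0$. Fix a pivotal set $S$. The argument follows the scheme of Rabinowitz's saddle point theorem \cite{rab-86}.

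For $q\in\RR^R$ let $p(q)\in\Delta$ be proportional to $(e^{q_r})_{r\in R}$, and abbreviate $Z(p(q))$ to $Z(q)$. Define
\[
\Psi(q)=\sum_{i\text{ hungry}}\max_r(q_r+\log a_{ir})+\sum_{i\text{ lazy}}\min_r(q_r+\log a_{ir})-c\cdot q .
\]
The rooms at which the term of agent $i$ attains its maximum or minimum are those in $L_i(p(q))$. Hence the one-sided derivative of $\Psi$ at $q$ in any direction $v$ equals $z\cdot v$ for some $z\in Z(q)$. Let $M=\sum_i\max_r|\log a_{ir}|$.

Define $G:\RR^R\to\RR^S$ by $G_r(q)=q_r-\min_{s\notin S}q_s$. For $w\in\RR^S$ let $\iota(w)\in\RR^R$ equal $w$ on $S$, $0$ at $r_0$, and $\max\big(\{0\}\cup\{w_r:r\in S\}\big)$ on $S'$. Then $G(\iota(w))=w$.

\begin{claim}\label{claim-saddle}
If $G(q)=0$ then $\Psi(q)\ge-M$. For every $w\in\RR^S$ we have $\Psi(\iota(w))\le M-\|w\|_\infty$.
\end{claim}
\begin{proof}
The function $\Psi_0(q)=h\max_r q_r+\ell\min_r q_r-c\cdot q$ is within $M$ of $\Psi$, and is unchanged when a constant is added to all the coordinates of $q$. Because $r_0$ is a smallest room, every proper subset of $S\cup\{r_0\}$ has capacity at most $c(S)\le\ell-1$, and every proper subset of $S'\cup\{r_0\}$ has capacity at most $c(S')<h$.

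If $G(q)=0$, then the non-negative vector $y$ given by $y_r=q_r-\min_sq_s$ is supported on a proper subset of $S'\cup\{r_0\}$. Hence $\Psi_0(q)=h\max_r y_r-c\cdot y\ge0$.

If $q=\iota(w)$, then the non-negative vector $x$ given by $x_r=\max_sq_s-q_r$ is supported on a proper subset of $S\cup\{r_0\}$. Hence $\Psi_0(q)=c\cdot x-\ell\max_rx_r\le-\max_rx_r\le-\|w\|_\infty$.
\end{proof}

Suppose that there is no envy-free allocation. Then for each of the finitely many polytopes $Z(q)$ we can fix a vector $v$ such that $z\cdot v\le-1$ for all $z\in Z(q)$. The same vector works at all $q'$ near $q$, because $Z(q')\subseteq Z(q)$. A smooth partition of unity now gives a bounded smooth vector field $v(q)$ with $z\cdot v(q)\le-1$ for all $q$ and all $z\in Z(q)$. Its flow $\phi_t$ is defined for all $t$ and satisfies
\[\Psi(\phi_t(q))\le\Psi(q)-t\qquad(t\ge0).\]

Let $D=\{w\in\RR^S:\|w\|_\infty\le2M+1\}$. For $w\in\partial D$ and $t\ge0$, Claim \ref{claim-saddle} gives $\Psi(\phi_t(\iota(w)))<-M$, and therefore $G(\phi_t(\iota(w)))\ne0$. The map $G\circ\phi_t\circ\iota$ is the identity for $t=0$. By homotopy invariance of the Brouwer degree, it has a zero $w_t\in D$ for every $t\ge0$. (If $S=\emptyset$ then $\RR^S=\{0\}$ and this is trivial.) Applying Claim \ref{claim-saddle} again,
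\[-M\le\Psi(\phi_t(\iota(w_t)))\le M-t,\]
which is false for $t>2M$.
\end{proof}

\begin{corollary}
Let the capacities be $c_1\le\dots\le c_m$. Every linear profile, with any number of lazy agents, has an envy-free allocation if and only if $c_j\le1+c_1+\dots+c_{j-1}$ for $j=2,\dots,m$.
\end{corollary}
\begin{proof}
A pivotal set exists exactly when $\ell\in\{0,1,\dots,c_1\}+\{0,c_2\}+\dots+\{0,c_m\}$. If the inequalities hold, then by induction the sum of the first $j$ of these sets is $\{0,1,\dots,c_1+\dots+c_j\}$. If the inequality fails for $j$, then $\ell=1+c_1+\dots+c_{j-1}$ is missed.
\end{proof}

\subsection{Monotone utilities with identical agents}
Linearity can be dropped from Theorem \ref{thm-linear} if there are only two distinct preferences.

\begin{proposition}\label{pro-identical}
If there is a pivotal set, then every monotone profile in which agents of the same kind have the same utilities has an envy-free allocation.
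\end{proposition}

\begin{proof}
Again assume $\delta>0$ and fix a pivotal $S$. We use a matching argument from Forman's discrete Morse theory \cite{for-98}.

Write the utilities as $-u_r$ for lazy agents and $v_r$ for hungry agents, and extend $u_r$ and $v_r$ to increasing bijections of $[0,\infty)$. For $t\ge0$ define $x_r(t)$ and $y_r(t)$ by
\[u_r(x_r(t))=t,\qquad v_r(y_r(t))=\max_sv_s(x_s(t)).\]
These are increasing bijections of $[0,\infty)$ with $x_r\le y_r$. For each $t$ choose a room $r(t)$ at which $x_r(t)=y_r(t)$. For $T\subseteq R$, the \emph{level} of $T$ is the unique $t$ for which the vector equal to $x(t)$ on $T$ and to $y(t)$ elsewhere lies in $\Delta$. At this price vector lazy agents like the rooms in $T$, hungry agents like the other rooms, and everybody likes $r(t)$. The level is non-decreasing with respect to inclusion, and a set of level $t$ keeps its level when $r(t)$ is added or removed.

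Suppose that there is no envy-free allocation, and let $\mathcal K=\{T:c(T)<\ell\}$. If $T\in\mathcal K$ has level $t$, then $T\cup\{r(t)\}\in\mathcal K$. Indeed, otherwise we could fill $T$ with lazy agents, put the other lazy agents in $r(t)$, and give the remaining places to the hungry agents.

Consider formal sums modulo $2$ of members of $\mathcal K$, with $\partial T=\sum_{s\in T}(T\setminus\{s\})$. Call a sum $z$ a \emph{cycle} if $\partial z=0$. Since $r_0$ is a smallest room, $S$ is a maximal member of $\mathcal K$, and all the terms of $\partial(S\cup\{r_0\})$ lie in $\mathcal K$. So there are cycles having $S$ as a term. Choose one, $z$, for which the highest level $t$ of a term is as small as possible, and let $r=r(t)$.

For every term $T$ of $z$ that has level $t$ and does not contain $r$, add $\partial(T\cup\{r\})$ to $z$. The result $z'$ is a cycle, and $S$ is still a term because $S$ is maximal in $\mathcal K$. All terms of $z'$ have level at most $t$, and those of level $t$ contain $r$. By the choice of $z$ there is a term $T$ of level $t$. As $z'$ is a cycle, it has another term of the form $(T\setminus\{r\})\cup\{s\}$ with $s\ne r$. This term has level at least $t$ and does not contain $r$, a contradiction.
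\end{proof}

Thus five identical lazy agents and five identical hungry agents can always share the house $(2,2,2,4)$ if their utilities are monotone, but not always if their preferences depend on the whole price vector. For pure populations \cite{azr-14} shows that this distinction has no effect on existence.

\subsection{Monotone utilities in large markets}
The \emph{$k$-fold replica} of the market has capacities $kc_r$, with $k\ell$ lazy and $kh$ hungry agents. Only these numbers are replicated, and the preferences may all be different. Replication multiplies $\delta$ by $k$, and changes neither $\chi$ nor the pivotal sets.

\begin{theorem}\label{thm-monotone}
Suppose that $\delta>0$ and $\chi=0$. There is $\gamma>0$ such that, for all sufficiently large $k$, the $k$-fold replica has a monotone profile in which every allocation has at least $\gamma k$ envious agents.
\end{theorem}

\begin{proof}
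We first construct a continuum of agents whose market clears on a whole convex body of prices. We then remove all these solutions by a small polynomial perturbation, show that monotone agents can generate the perturbation, and take a finite sample. The idea of realizing polynomial excess demands goes back to Sonnenschein \cite{son-72}, and the unperturbed demands are of Luce's form \cite{luc-59}.

Note that $\ell,h\ge1$. Put $\eta=1/(3n)$ and $\rho_r(p)=\min\{hp_r,\,c_r-hp_r\}$, and let
\[
P=\{p\in\Delta:\rho_r(p)\ge\eta\ \ \forall r\},\qquad
U=\{p\in\Delta:\rho_r(p)\ge\eta/2\ \ \forall r\}.
\]
Since $\rho_r(c/n)\ge3\eta$ for all $r$, these are convex bodies, with $P\subseteq\intr U$ and $U\subseteq\intr\Delta$. We will use the following fact:
\begin{equation}\label{eq-slack}
\text{if $\rho_r(p)\ge0$ for all $r$, then $\rho_r(p)\ge3\eta$ for some $r$.}
\end{equation}
Otherwise each $hp_r$ would be at distance less than $1/n$ from $0$ or from $c_r$. Summing over $r$ would give $|h-c(T)|<1$ for some $T$, contrary to $\delta>0$.

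Define $\alpha_r$ on $(0,1]$ by
\[
\alpha_r(t)=\begin{cases}
c_r-ht+\eta/(ht)-1,&\text{if }ht<\eta,\\
c_r-ht,&\text{if }\eta\le ht\le c_r-\eta,\\
\eta\exp\big((c_r-ht)/\eta-1\big),&\text{if }ht>c_r-\eta.
\end{cases}
\]
This function is continuous, positive and strictly decreasing, and tends to infinity at $0$. For $p\in\intr\Delta$ put
\[
\pi_r(p)=\frac{\alpha_r(p_r)}{\sum_s\alpha_s(p_s)},\qquad Z^0(p)=\ell\pi(p)+hp-c.
\]
For $p\in\partial\Delta$ put $Z^0(p)=\ell\,\Delta(O(p))+hp-c$. Since $\alpha_r$ tends to infinity at $0$, this makes $Z^0$ a field on $\Delta$. It is standard on $\partial\Delta$.

\begin{claim}\label{claim-flat}
The set of zeros of $Z^0$ is $P$.
\end{claim}
\begin{proof}
Let $p\in\intr\Delta$ and $\beta_r=\alpha_r(p_r)-(c_r-hp_r)$. Then $\beta_r\ge0$, with equality exactly when $\rho_r(p)\ge\eta$. As $\sum_s\alpha_s(p_s)=\ell+\beta(R)$, we have
\begin{equation}\label{eq-flat}
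Z^0(p)=\beta-\beta(R)\,\pi(p).
\end{equation}
If $p\in P$ then $\beta=0$, and $p$ is a zero. At a zero outside $P$ we would have $\beta(R)>0$, and so by \eqref{eq-flat} $\rho_r(p)<\eta$ for all $r$. We would also have $c_r-hp_r=\ell\pi_r(p)>0$ for all $r$. This contradicts \eqref{eq-slack}.
\end{proof}

In what follows $\bfone_s$ denotes the unit vector of room $s$.

\begin{claim}\label{claim-perturb}
There are polynomials $g_s$, $s\in R$, such that for
\[W(p)=\sum_{s\in R}g_s(p)\,p_s\,(\bfone_s-p)\]
and all sufficiently small $\varepsilon>0$, the field $Z^\varepsilon=Z^0+\varepsilon hW$ has no zeros in $\Delta$.
\end{claim}
\begin{proof}
For $p\in U$ let $b_r=(2\eta-\rho_r(p))^+$ and $V(p)=b-b(R)\pi(p)$. On $U\setminus\intr P$ we have $b(R)>0$, so
\begin{equation}\label{eq-shell}
V_r(p)<0\quad\text{whenever $p\in U\setminus\intr P$ and $\rho_r(p)\ge2\eta$}.
\end{equation}
By \eqref{eq-slack} there is such a room $r$ at every $p\in U\setminus\intr P$. By \eqref{eq-flat} it also satisfies $Z^0_r(p)\le0$, with strict inequality if $p\in\partial U$. Hence (D1), (D2) and Claims \ref{claim-degree} and \ref{claim-flat} give
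\[\deg(V,P)=\deg(V,U)=\deg(Z^0,U)=\deg(Z^0,\Delta)=0.\]
By (D4) we can redefine $V$ on $\intr P$ so that it is continuous and has no zeros in $U$.

The coordinates of $V$ sum to zero, so $V(p)=\sum_sV_s(p)(\bfone_s-p)$. Choose polynomials $g_s$ that approximate $V_s(p)/p_s$ uniformly on $U$. If the approximation is close enough, then by compactness $W$ has no zeros in $U$ and satisfies \eqref{eq-shell} in place of $V$. Now $Z^\varepsilon=\varepsilon hW\ne0$ on $P$, and $Z^\varepsilon$ has a negative coordinate at each point of $U\setminus\intr P$. On the compact set $\Delta\setminus\intr U$ the field $Z^0$ is bounded away from zero, so $Z^\varepsilon$ has no zeros there for small $\varepsilon$.
\end{proof}

We now describe a random hungry agent. Let $\omega_j=(r_j,\theta_j)$, $j=1,2,\dots$, be independent and uniform on $R\times(0,2)$. For a nonzero $x\in[0,1]^R$, say that draw $j$ \emph{succeeds} if $\theta_j\le x_{r_j}$. Let $J_x=\bfone_{r_j}$, where $j$ is the first draw that succeeds. Then $\EE J_x=\bar x$, where $\bar x=x/x(R)$.

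\begin{claim}\label{claim-density}
There is a bounded random variable $\xi$ with $\EE\xi=0$ such that, for all nonzero $x\in[0,1]^R$,
\[\EE[\xi J_x]=\sum_{s\in R}g_s(x)\,x_s\,(\bfone_s-\bar x).\]
\end{claim}
\begin{proof}
By linearity it suffices to obtain $x_{s_1}\cdots x_{s_d}(\bfone_{s_d}-\bar x)$ on the right, for any rooms $s_1,\dots,s_d$ with $d\ge1$. Let $\zeta_s(r,\theta)$ equal $2m\sign(1-\theta)$ if $r=s$, and $0$ otherwise. Then $\zeta_s(\omega_j)$ has mean zero. Its integral over the event that draw $j$ succeeds is $x_s$, and its integral over the event that draw $j$ fails is $-x_s$. Take
\[\xi=(-1)^{d-1}\prod_{j=1}^d\zeta_{s_j}(\omega_j).\]
If one of the first $d-1$ draws succeeds then $J_x$ does not depend on $\omega_d$, so this event contributes nothing to $\EE[\xi J_x]$. On the event that they all fail, the sign and the first $d-1$ factors integrate to $x_{s_1}\cdots x_{s_{d-1}}$. The last factor times $J_x$ then integrates to $x_{s_d}\bfone_{s_d}$ where draw $d$ succeeds, and to $-x_{s_d}\bar x$ where it fails.
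\end{proof}

Fix $\varepsilon>0$ so small that Claim \ref{claim-perturb} applies and $1+\varepsilon\xi\ge0$. The graph of $Z^\varepsilon$ is compact, and its values are nonzero and have sum zero. So there is $\gamma\in(0,1]$ such that each of these values has a coordinate at most $-4\gamma$. From now on give the sequence $(\omega_j)$ the distribution with density $1+\varepsilon\xi$. By Claim \ref{claim-density} the new mean $Y(x)$ of $J_x$ is continuous in $x$, and $Y(p)=p+\varepsilon W(p)$ on $\Delta$.

Fix a large integer $K$. For $t\in\{1/K,2/K,\dots,1\}$ put
\[\tau_r(t)=\min\{j:r_j=r,\ \theta_j\le t\},\qquad u_r(t)=(1+t)\,4^{-\tau_r(t)}.\]
Set $u_r(0)=0$ and interpolate linearly. Almost surely these functions are strictly increasing, and they are the utilities of our hungry agent. Suppose that she likes room $r$ at $p\in\intr\Delta$. Obtain $x$ from $p$ by rounding $p_r$ up, and the other coordinates down, to multiples of $1/K$. Then $u_r(x_r)\ge u_s(x_s)$ for all $s$. Hence $\tau_r(x_r)\le\tau_s(x_s)$ whenever $x_s>0$, which means that $J_x=\bfone_r$.

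By uniform continuity we can choose $K$ so that $hY_r(x)\le hY_r(p)+\gamma$ for all such $p$, $r$ and $x$. Draw $kh$ hungry agents independently. There are finitely many possible $x$, so the law of large numbers applies to all of them at once. With probability tending to one as $k\to\infty$, for every $r$ and every $p\in\intr\Delta$ at most $k(hY_r(p)+2\gamma)$ of these agents like $r$ at $p$.

A random lazy agent has utilities $u_r(t)=-\kappa_r/\alpha_r(t)$ and $u_r(0)=0$, where the $\kappa_r$ are independent exponential variables with mean one. These utilities are continuous and strictly decreasing. She likes $r$ at $p\in\intr\Delta$ exactly when $\kappa_r/\kappa_s\le\alpha_r(p_r)/\alpha_s(p_s)$ for all $s\ne r$, and this has probability $\pi_r(p)$. Draw $k\ell$ lazy agents independently. By the multivariate Glivenko--Cantelli theorem, the empirical distribution function of $(\kappa_r/\kappa_s)_{s\ne r}$ converges uniformly. So, with probability tending to one, for every $r$ and every $p\in\intr\Delta$ at most $k(\ell\pi_r(p)+\gamma)$ of these agents like $r$ at $p$.

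For large $k$ fix a profile that satisfies both bounds. At $p\in\intr\Delta$ at most $k(c_r+Z^\varepsilon_r(p)+3\gamma)$ agents like room $r$. For some $r$ this is at most $kc_r-\gamma k$, and then at least $\gamma k$ occupants of $r$ are envious. At $p\in\partial\Delta$ the lazy agents like only free rooms and the hungry agents like none of them, so at least $k|c(O(p))-\ell|\ge\gamma k$ agents are envious.
\end{proof}

\section{Final comments}\label{sec-comments}

\subsection{The two conditions}
Suppose that $\delta>0$. The family $\mathcal K=\{T:c(T)<\ell\}$ is a simplicial complex, and $-\chi$ is its reduced Euler characteristic. If there is no pivotal set, then $\mathcal K$ is a cone with apex $r_0$. If $S$ is pivotal, then $\partial(S\cup\{r_0\})$ is a cycle of $\mathcal K$ that is not a boundary, since $S$ is a maximal face. So harmony is guaranteed for general preferences when $\mathcal K$ has nonzero reduced Euler characteristic, and for linear utilities when $\mathcal K$ is not contractible.

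The second condition can also be stated in terms of voting. Let the rooms vote with weights $c_r$ and quota $\ell$. The pivotal sets are the swings of $r_0$ in the sense of Banzhaf \cite{ban-65}, so the condition says that the smallest room is not a dummy.

\subsection{Quasi-linear utilities}
When $\delta>0$ a linear profile has no envy-free price vector on $\partial\Delta$. In that case the substitution $q_r=\log p_r$ turns Theorem \ref{thm-linear} into the same statement for the utilities $v_{ir}-q_r$ of lazy agents and $v_{ir}+q_r$ of hungry agents, where prices have a fixed sum and may be negative.

\subsection{Small markets}
The proof of Theorem \ref{thm-monotone} needs many agents in order to approximate a continuous demand. We do not know whether the failure of harmony that it describes already occurs at $k=1$. For instance, we do not know whether five lazy and five hungry agents with monotone utilities can always share the house $(2,2,2,4)$. By Theorem \ref{thm-linear} and Proposition \ref{pro-identical}, a counterexample would need nonlinear utilities and at least three distinct preferences.

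\appendix

\section{The degree of a correspondence}\label{sec-degree}
Let $H=\{z\in\RR^R:z(R)=0\}$, and identify the affine hull of $\Delta$ with $H$ by a translation. Interiors and boundaries of sets of prices are taken in this space. A \emph{convex body} is a compact convex set with nonempty interior. A \emph{field} on a compact set is a correspondence $Z$ into $H$ with compact graph and nonempty convex values; continuous functions are special cases. A \emph{zero} of $Z$ is a point $p$ with $0\in Z(p)$.

To a convex body $D$ and a field $Z$ on $\partial D$ without zeros one associates an integer $\deg(Z,D)$, which for functions is the Brouwer degree. It has the following properties; see \cite{cel-69,dei-85} for the first three and \cite[Chapter 5]{hir-76} for the last, which is Hopf's theorem.
\begin{itemize}
\item[(D1)] If $0\notin(1-t)Z(p)+tZ'(p)$ for all $p\in\partial D$ and $t\in[0,1]$, then $\deg(Z,D)=\deg(Z',D)$.
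\item[(D2)] If $Z$ is a field on $D$ whose zeros lie in the interiors of disjoint convex bodies $D_1,\dots,D_j\subseteq D$, then $\deg(Z,D)=\sum_i\deg(Z,D_i)$. In particular, a field without zeros in $D$ has degree zero.
\item[(D3)] If a smooth function on $D$ has a single zero, which is interior and has nonzero Jacobian determinant, then its degree is the sign of that determinant.
\item[(D4)] A continuous function $\partial D\to H\setminus\{0\}$ of degree zero extends to a continuous function $D\to H\setminus\{0\}$.
\end{itemize}

\section{The marriage theorem}\label{sec-marriage}
For a given profile and price vector $p$, the following are equivalent:
\begin{itemize}
\item[(a)] There is an envy-free allocation with prices $p$.
\item[(b)] $c\in\sum_{i\in N}\Delta(L_i(p))$.
\item[(c)] For every $T\subseteq R$, at least $c(T)$ agents like some room in $T$ at $p$.
\end{itemize}
Clearly (a) implies (b), and summing the coordinates in $T$ shows that (b) implies (c). That (c) implies (a) is Hall's theorem with capacities, as stated in \cite[Appendix B]{azr-14}.

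\begin{thebibliography}{99}

\bibitem{alk-91} Alkan, A., G. Demange and D. Gale, ``Fair allocation of indivisible goods and criteria of justice,'' \emph{Econometrica} 59 (1991), 1023--1039.

\bibitem{avv-21} Avvakumov, S. and R. Karasev, ``Envy-free division using mapping degree,'' \emph{Mathematika} 67 (2021), 36--53.

\bibitem{azr-14} Azrieli, Y. and E. Shmaya, ``Rental harmony with roommates,'' \emph{Journal of Economic Theory} 153 (2014), 128--137.

\bibitem{ban-65} Banzhaf, J. F., ``Weighted voting doesn't work: A mathematical analysis,'' \emph{Rutgers Law Review} 19 (1965), 317--343.

\bibitem{cel-69} Cellina, A. and A. Lasota, ``A new approach to the definition of topological degree for multi-valued mappings,'' \emph{Atti della Accademia Nazionale dei Lincei, Rendiconti} 47 (1969), 434--440.

\bibitem{dei-85} Deimling, K., \emph{Nonlinear functional analysis} (Berlin: Springer-Verlag, 1985).

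\bibitem{for-98} Forman, R., ``Morse theory for cell complexes,'' \emph{Advances in Mathematics} 134 (1998), 90--145.

\bibitem{hir-76} Hirsch, M. W., \emph{Differential topology} (New York: Springer-Verlag, 1976).

\bibitem{luc-59} Luce, R. D., \emph{Individual choice behavior} (New York: Wiley, 1959).

\bibitem{meu-19} Meunier, F. and S. Zerbib, ``Envy-free cake division without assuming the players prefer nonempty pieces,'' \emph{Israel Journal of Mathematics} 234 (2019), 907--925.

\bibitem{mus-17} Musin, O. R., ``KKM type theorems with boundary conditions,'' \emph{Journal of Fixed Point Theory and Applications} 19 (2017), 2037--2049.

\bibitem{rab-86} Rabinowitz, P. H., \emph{Minimax methods in critical point theory with applications to differential equations} (Providence: American Mathematical Society, 1986).

\bibitem{seg-22} Segal-Halevi, E., ``Generalized rental harmony,'' \emph{The American Mathematical Monthly} 129 (2022), 403--414.

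\bibitem{seg-21} Segal-Halevi, E. and W. Suksompong, ``How to cut a cake fairly: A generalization to groups,'' \emph{The American Mathematical Monthly} 128 (2021), 79--83.

\bibitem{seg-23} Segal-Halevi, E. and W. Suksompong, ``Cutting a cake fairly for groups revisited,'' \emph{The American Mathematical Monthly} 130 (2023), 203--213.

\bibitem{son-72} Sonnenschein, H., ``Market excess demand functions,'' \emph{Econometrica} 40 (1972), 549--563.

\bibitem{str-80} Stromquist, W., ``How to cut a cake fairly,'' \emph{The American Mathematical Monthly} 87 (1980), 640--644.

\bibitem{su-99} Su, F. E., ``Rental harmony: Sperner's lemma in fair division,'' \emph{The American Mathematical Monthly} 106 (1999), 930--942.

\bibitem{sve-83} Svensson, L.-G., ``Large indivisibles: An analysis with respect to price equilibrium and fairness,'' \emph{Econometrica} 51 (1983), 939--954.

\end{thebibliography}
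\end{document}
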